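# A Short Proof and a Correction of the Generalized Likelihood Ratio Theorem for Uniform Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Fu, Hu, L'Ecuyer and Tuffin state that their generalized likelihood ratio (GLR) derivative estimator for models with uniform inputs is unbiased under either of two sets of conditions. We treat both with one elementary identity between finite measures, without any change of variables or smoothing estimates. Under the set in which the boundary weights vanish, we prove their theorem as stated. Under the other set the theorem is false as stated, because the derivative need not exist. There we prove unbiasedness for almost every parameter value and characterize the values at which it holds. It holds at every value if a uniform convergence asserted in the original proof is added as a hypothesis. Throughout, the sample performance may be discontinuous and unbounded, and the Jacobian may be singular on a null set.

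*Key words:* simulation; derivative estimation; discontinuous sample performance; generalized likelihood ratio method; divergence theorem.

## 1. Introduction

Sensitivity analysis and optimization by simulation call for unbiased estimators of the derivative of an expectation. Infinitesimal perturbation analysis differentiates the sample performance and needs it to be continuous (Glasserman, 1991). The likelihood ratio method differentiates the input density and needs the parameter to appear only there (Glynn, 1990). The GLR method of Peng et al. (2018) avoids both restrictions through integration by parts. Peng et al. (2020) extend it to uniform inputs, for which the faces of the unit cube contribute surface terms. Their Theorem 1 is the subject of this paper.

The original proof has two parts, one for each set of conditions. Each smooths the performance function, integrates by parts, and removes the smoothing by Hölder estimates that are uniform in the parameter. The second part also uses a change of variables and an approximation result from Peng et al. (2018).

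The closest later work we know is the streamlined derivation of Ren and Fu (2024); see also Puchhammer and L'Ecuyer (2022) for density estimation. Ren and Fu allow general input densities, but take the performance function to be bounded and the inner map to be twice continuously differentiable on all of $\mathbb{R}^n$. They change variables, smooth the performance function, apply the Leibniz rule for moving domains, change variables back, and remove the smoothing under a convergence condition on the boundary.

Both proofs pass to the limit in a formula for a derivative, which requires uniform control in the parameter. We integrate over the parameter first. Integration by parts then gives an equality of two finite measures, which holds for every bounded Borel function as soon as it holds for smooth ones. The same identity supplies the continuity needed to differentiate the volume term.

One half of the original theorem cannot be proved as written. Two examples satisfy its conditions (A.1)–(A.3) although the expectation is not differentiable at the parameter of interest. For that half we give a necessary and sufficient condition for the conclusion, and show that it holds at almost every parameter value. The other half, under (A.2)–(A.4), is proved without added hypotheses.

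Section 2 describes the model and the two examples. Section 3 states the results and compares the proofs. Section 4 gives an application, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Problem Formulation

Let $U$ be uniform on $Q=(0,1)^n$, let $\Theta$ be a bounded open interval, and let $g:Q\times\Theta\to\mathbb{R}^n$. Let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be Borel measurable, with $\varphi(g(U;\theta))$ integrable for each $\theta\in\Theta$. The quantity to be differentiated is

$$F(\theta):=\mathbb{E}[\varphi(g(U;\theta))]. \tag{1}$$

In both of the following examples, $\Theta=(-1/2,1/2)$ and $F$ has a corner at $0$.

**Example 1 (An Indicator).** Let $n=2$, $\varphi(x)=\mathbf{1}\{x_1\le 0\}$, and $g(u;\theta)=(u_1(1+u_2)-\theta,\ u_2)$. Then

$$F(\theta)=\mathbb{P}\big(U_1\le\theta/(1+U_2)\big)=\max(\theta,0)\log 2.$$

**Example 2 (A Linear Performance Function).** Let $n=1$, $\varphi(x)=x$, and $g(u;\theta)=(u+\theta^2)^{-1/2}$. Then

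$$F(\theta)=2\sqrt{1+\theta^2}-2|\theta|.$$

## 3. The Generalized Likelihood Ratio Method

### 3.1. General Theory

Let $J$ be the Jacobian matrix of $g$ with respect to $u$, let $\Delta:=\det J$, and let $e_i$ be the $i$th unit vector. Where $\Delta\neq0$, the GLR weights are

$$r=(r_1,\dots,r_n)^T:=J^{-1}\partial_\theta g, \tag{2}$$

$$d:=\sum_{i=1}^n e_i^TJ^{-1}(\partial_{u_i}J)\,r-\operatorname{trace}(J^{-1}\partial_\theta J). \tag{3}$$

Where $\Delta=0$, we set $r=0$ and $d=0$. We write $u_{-i}$ for $u$ without its $i$th coordinate. For $n=1$, an integral over $u_{-i}$ means evaluation. The conditions of Peng et al. (2020) are as follows.

**(A.1)** There are smooth functions $\varphi_k$ and constants $p>1$, $\varepsilon_0>0$ such that
$$\lim_{k\to\infty}\ \sup_{\theta\in\Theta}\|\varphi_k(g(\cdot;\theta))-\varphi(g(\cdot;\theta))\|_{L^p}=0,$$
both on $Q$ and on each slice $\{u_i=c\}$ with $c\in(0,1)\setminus[\varepsilon_0,1-\varepsilon_0]$.

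**(A.2)** The map $g$ is $C^2$ on $Q\times\Theta$, and for each $\theta$ we have $\Delta(u;\theta)\ne0$ for almost every (a.e.) $u$.

**(A.3)** For $i=1,\dots,n$,
$$\int_{(0,1)^{n-1}}\sup_{\theta,\,u_i}|\varphi(g)\,r_i|\,du_{-i}<\infty,\qquad\text{and}\qquad\int_Q\sup_\theta|\varphi(g)\,d|\,du<\infty.$$

**(A.4)** Each $g(\cdot;\theta)$ is invertible, and for each $i$, $\sup_{\theta,\,u_{-i}}|r_i|\to0$ as $u_i\to0^+$ and as $u_i\to1^-$.

The GLR estimator is $G(U;\theta)$, where

$$G(u;\theta):=\sum_{i=1}^n\Big[\varphi(g)\,r_i\Big]_{u_i=0^+}^{u_i=1^-}+\varphi(g)\,d. \tag{4}$$

The surface terms are one-sided limits, taken along points where $\Delta\ne0$. We say that *the boundary limits exist* if they exist for every $i$, every $\theta$ and a.e. $u_{-i}$, as definition (4) presupposes. Under (A.4), the factors $r_i$ vanish on the faces and the surface terms are read as zero, as in the original proof.

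Theorem 1 of Peng et al. (2020) asserts that either (A.1)–(A.3) or (A.2)–(A.4) implies

$$F'(\theta)=\mathbb{E}[G(U;\theta)]. \tag{5}$$

Write $\mathbb{E}[G(U;\theta)]=B(\theta)+V(\theta)$, where $B$ is the expected sum of the surface terms and $V(\theta):=\int_Q\varphi(g)\,d\,du$. For $Q_\varepsilon:=[\varepsilon,1-\varepsilon]^n$, with outward normal $\nu$, put

$$B_\varepsilon(\theta):=\int_{\partial Q_\varepsilon}\varphi(g)\,r^T\nu\,dS=\sum_{i=1}^n\int_{[\varepsilon,1-\varepsilon]^{n-1}}\Big[\varphi(g)\,r_i\Big]_{u_i=\varepsilon}^{u_i=1-\varepsilon}du_{-i}.$$

The next condition is absent from the original statement. The original proof uses it, describing it as a consequence of (A.3).

**(A.5)** $B_\varepsilon\to B$ uniformly on $\Theta$ as $\varepsilon\to0$.

**Theorem 1.** *Assume (A.2) and (A.3).*

*(a) Under (A.4), formula (5) holds for every $\theta\in\Theta$.*

*(b) If the boundary limits exist, then for all $[a,b]\subset\Theta$,*

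$$F(b)-F(a)=\int_a^b\mathbb{E}[G(U;\theta)]\,d\theta, \tag{6}$$

*and (5) holds for a.e. $\theta$. It holds at a given $\theta_0$ if and only if*

$$\lim_{t\to0}\frac1t\int_{\theta_0}^{\theta_0+t}B(\theta)\,d\theta=B(\theta_0), \tag{7}$$

*and in particular whenever $B$ is continuous at $\theta_0$.*

*(c) If the boundary limits exist and (A.1) and (A.5) hold, then (5) holds for every $\theta\in\Theta$.*

**Remark 1.** Part (a) is the second half of the original theorem, and its proof does not use the invertibility of $g(\cdot;\theta)$. Parts (b) and (c) replace the first half. Since (7) is necessary, part (b) covers every case in which that half is true, and it does not use (A.1).

The following proposition shows that the replacement is unavoidable.

**Proposition 1.** *In Examples 1 and 2, conditions (A.1)–(A.3) hold and the boundary limits exist, but $F'(0)$ does not exist.*

Example 1 shows that assuming $\varphi$ bounded does not repair the original statement. Example 2 shows that assuming $\varphi$ smooth does not repair it either.

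### 3.2. Relation to Earlier Proofs

Suppose first that $J$ is invertible everywhere. For smooth $\psi$, the chain rule and the identity $d=-\operatorname{div}r$ give

$$\partial_\theta\,\psi(g)-\operatorname{div}(\psi(g)\,r)=\psi(g)\,d.$$

After integration over a box in $(u,\theta)$, no derivative of $\psi$ remains, so the result extends to bounded Borel $\psi$. This one step replaces the smoothing estimates and changes of variables in both earlier proofs, as well as the moving domains of Ren and Fu (2024).

Condition (A.2) also allows singular points, near which $r$ and $d$ can be unbounded; take $g=(u-1/2)^3-\theta$. The original proof uses boundedness of these weights on compact sets, so it does not cover this case. We cover it by inserting the factor $\Delta^2/(\Delta^2+\delta)$.

The individual tools are known. The integration by parts and the identity $d=-\operatorname{div}r$ come from Peng et al. (2018, 2020). Transport equations are used for gradient estimation by Jankowiak and Obermeyer (2018). The determinant identity in Lemma 1 is Liouville's formula, and localization by a function of a determinant is familiar from Malliavin calculus (Nualart, 2006). Extension by uniqueness of measures is standard, and Lemma 2 uses the Radon–Riesz argument for passing from weak to strong convergence.

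Our statements about Peng et al. (2020) refer to the manuscript version. The comparison does not extend to its 2025 journal version or to the sequel of Ren et al. (2025), which we have not examined.

## 4. Application to Density Estimation

GLR is often applied after conditioning on some of the inputs. The integrated form (6) is convenient here, because Fubini's theorem removes the conditioning.

Let $Z=Y-\lambda^{-1}\log U$, where $\lambda>0$, $U$ is uniform on $(0,1)$, and $Y$ is independent of $U$ with a continuous distribution function. Given $Y=y$, take $\varphi(x)=\mathbf{1}\{x\le0\}$ and $g(u;z)=y-\lambda^{-1}\log u-z$, with parameter $z$. Then $r=\lambda u$ and $d=-\lambda$, so (A.2) and (A.3) hold, and

$$G=\lambda\big(\mathbf{1}\{Y<z\}-\mathbf{1}\{Z\le z\}\big).$$

The conditional derivative does not exist at $z=y$, but (6) still applies. Averaging it over $Y$ gives $\mathbb{P}(a<Z\le b)=\int_a^b\mathbb{E}[G]\,dz$. Since $\mathbb{E}[G]$ is continuous in $z$, the estimator is unbiased for the density of $Z$ at every $z$. This covers the density estimators in Section 5.1 of Peng et al. (2020).

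## 5. Conclusions

Integrating over the parameter reduces the GLR formula to the divergence theorem on a box and the uniqueness of measures. Under (A.2)–(A.4), the estimator is unbiased at every parameter value. Under (A.2) and (A.3) alone, provided its boundary limits exist, it is unbiased at almost every value and can fail only where the expected surface term is discontinuous. Condition (A.1) does not rule out such points.

## Appendix A: Theoretical Supplements

For $\delta>0$, put $w:=\Delta^2/(\Delta^2+\delta)$. Divergences are taken with respect to $u$.

**Lemma 1.** *Assume (A.2). For every closed box $R\subset Q$, every $[a,b]\subset\Theta$ and every bounded Borel $\psi:\mathbb{R}^n\to\mathbb{R}$,*

$$\Big[\int_R\psi(g)\,w\,du\Big]_{\theta=a}^{\theta=b}=\int_a^b\Big(\int_{\partial R}\psi(g)\,w\,r^T\nu\,dS+\int_R\psi(g)\,w(2w-1)\,d\,du\Big)d\theta. \tag{8}$$

*Proof.* On the open set $\{\Delta\ne0\}$, let $D:=\partial_\theta-\sum_kr_k\partial_{u_k}$. By (2), $Dg=0$. Differentiating $Jr=\partial_\theta g$ and using the symmetry of second derivatives gives

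$$\partial_{u_i}r=J^{-1}\big((\partial_\theta J)e_i-(\partial_{u_i}J)r\big)=J^{-1}(DJ)e_i.$$

Multiply by $e_i^T$ and sum over $i$. By (3) and the formula for the derivative of a determinant,

$$\operatorname{div}r=-d=\operatorname{trace}(J^{-1}DJ)=(D\Delta)/\Delta.$$

Hence $Dw=2w(1-w)(D\Delta)/\Delta=-2w(1-w)d$. For smooth $\psi$, it follows that

$$\partial_\theta(\psi(g)\,w)-\operatorname{div}(\psi(g)\,w\,r)=\psi(g)\,(Dw+wd)=\psi(g)\,w(2w-1)\,d \tag{9}$$

on $\{\Delta\neq0\}$, and thus a.e.

Both $w$ and $wr=\Delta\operatorname{adj}(J)\,\partial_\theta g/(\Delta^2+\delta)$ are $C^1$ on all of $Q\times\Theta$, where $\operatorname{adj}$ denotes the adjugate. Integrating (9) over $R\times[a,b]$ therefore gives (8) for smooth $\psi$. Taking $\psi=1$ in (9) also shows that $w(2w-1)d$ is bounded on this box.

Each side of (8) is thus the integral of $\psi$ against a finite signed Borel measure on $\mathbb{R}^n$, namely the image under $g$ of measures with bounded densities on $R\times[a,b]$ and its faces. The two measures agree on smooth compactly supported functions, so they are equal. □

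**Lemma 2.** *Under (A.2) and (A.3), $V$ is continuous.*

*Proof.* Fix $\theta_0$ and take $\delta=1$. Write $w_\theta:=w(\cdot;\theta)$ and $h_\theta:=\arctan\varphi(g(\cdot;\theta))$. For $j=0,1,2$, Lemma 1 with $\psi=(\arctan\varphi)^j$ shows that

$$\theta\mapsto\int_Qw_\theta\,h_\theta^j\,v\,du$$

is continuous when $v$ is the indicator of a closed box in $Q$. Such indicators span a dense subspace of $L^1(Q)$, and $w_\theta h_\theta^j$ is uniformly bounded, so the same holds for every $v\in L^1(Q)$. Taking $v=h_{\theta_0}^{2-j}$ and expanding the square gives

$$\int_Qw_\theta\,(h_\theta-h_{\theta_0})^2\,du\to0\qquad\text{as }\theta\to\theta_0.$$

Every sequence tending to $\theta_0$ therefore has a subsequence along which this integrand tends to $0$ a.e. Wherever $\Delta(u;\theta_0)\ne0$, we have $w_\theta(u)\to w_{\theta_0}(u)>0$ and $d(u;\theta)\to d(u;\theta_0)$. So along the subsequence, $\varphi(g)\,d$ converges a.e. to its value at $\theta_0$. By (A.3) and dominated convergence, $V(\theta)\to V(\theta_0)$ along it, which proves continuity. □

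### Proof of Theorem 1

Let $\psi$ be Borel with $|\psi|\le|\varphi|$. Define $F^\psi$, $V^\psi$ and $B_\varepsilon^\psi$ by putting $\psi$ in place of $\varphi$. Apply (8) to $\psi\mathbf{1}\{|\psi|\le k\}$ with $R=Q_\varepsilon$ and $\delta=1/k$.

The factors $w$ and $w(2w-1)$ lie in $[-1,1]$, and they tend to $1$ as $k\to\infty$ wherever $\Delta\ne0$. The set where $\Delta=0$ is null for each $\theta$, and $r$ vanishes on it. Let $k\to\infty$ and then $\varepsilon\to0$. Dominated convergence, justified by (A.3) and the integrability of $\varphi(g)$ at $\theta=a$ and $\theta=b$, gives

$$F^\psi(b)-F^\psi(a)=\int_a^bV^\psi\,d\theta+\lim_{\varepsilon\to0}\int_a^bB_\varepsilon^\psi\,d\theta. \tag{10}$$

*Part (a).* Take $\psi=\varphi\mathbf{1}\{|\varphi|\le L\}$. Since $\psi$ is bounded, (A.4) makes the last term of (10) zero. Letting $L\to\infty$, with the same dominating functions, gives $F(b)-F(a)=\int_a^bV\,d\theta$. By Lemma 2, $F'=V$ everywhere, which is (5).

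*Part (b).* Take $\psi=\varphi$. By Fubini's theorem, there is a sequence $\varepsilon_m\to0$ such that, for a.e. $\theta$, $\Delta(\cdot;\theta)\ne0$ a.e. on every $\partial Q_{\varepsilon_m}$. For these $\theta$, (A.3) and dominated convergence give $B_{\varepsilon_m}(\theta)\to B(\theta)$. By (A.3), the functions $B_{\varepsilon_m}$ are also uniformly bounded, so (10) becomes (6).

Lebesgue's differentiation theorem now gives (5) for a.e. $\theta$. Since $V$ is continuous, (6) shows that (5) at $\theta_0$ is equivalent to (7).

*Part (c).* Fix $\theta_0$. For a.e. small $\varepsilon<\varepsilon_0$, we have $\Delta(\cdot;\theta_0)\ne0$ a.e. on $\partial Q_\varepsilon$, and at those points $r$ is continuous in $\theta$ at $\theta_0$. On each face, $\varphi_k(g)$ is continuous in $\theta$ pointwise, and hence in measure. By the uniform convergence in (A.1), $\varphi(g)$ is also continuous in $\theta$ in measure.

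By (A.3) and dominated convergence, $B_\varepsilon$ is continuous at $\theta_0$ for these $\varepsilon$. By (A.5), so is $B$, and part (b) applies. □

### Proof of Proposition 1

The formulas in Section 2 show that $F'(0)$ does not exist, so it remains to check the conditions.

In Example 1, $g$ is a polynomial, $\Delta=1+u_2$, $r=(-1/(1+u_2),\,0)^T$ and $d=-\operatorname{div}r=0$. Thus (A.2) and (A.3) hold. The boundary limits exist, and $B(\theta)=\mathbf{1}\{\theta>0\}\log2$.

For (A.1), choose smooth $\varphi_k$ with values in $[0,1]$ that agree with $\varphi$ where $|x_1|>1/k$. Since $\partial_{u_1}g_1\ge1$, the set $\{|g_1|\le1/k\}$ has measure at most $2/k$ in $Q$ and in each slice $\{u_2=c\}$. In the slice $\{u_1=c\}$ we have $\partial_{u_2}g_1=c$, so the set has measure at most $2/(ck)$. These bounds do not depend on $\theta$, so (A.1) holds.

In Example 2, (A.1) holds with $\varphi_k=\varphi$. The map $g$ is smooth on $Q\times\Theta$ with $\partial_ug<0$, which gives (A.2). Finally, $r=2\theta$, $d=0$ and

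$$|\varphi(g)\,r|=\frac{2|\theta|}{\sqrt{u+\theta^2}}\le2,$$

which gives (A.3). The boundary limits exist, and $B(\theta)=2\theta/\sqrt{1+\theta^2}-2\operatorname{sign}\theta$, with $\operatorname{sign}0=0$. □
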